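\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}

\title{ADMM for Real Gaussian Phase Retrieval:\\ One Basin of Attraction for All Penalty Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On convex problems, the Alternating Direction Method of Multipliers (ADMM) converges for every penalty parameter. Nonconvex theory typically needs a large penalty and reaches only critical points. We show that the convex guarantee holds locally for the biconvex formulation of noiseless, real Gaussian phase retrieval in dimension $n$. With high probability, there is a ball of constant relative radius around the signal from which ADMM, with its dual variable started at zero, recovers the signal for all positive penalties simultaneously. The ball contains the spectral initializer. This takes $O(n)$ measurements if a small fixed fraction of the largest is discarded, and $O(n\log n)$ otherwise. After an explicitly bounded transient, the convergence is linear, at a dimension-free rate. For each fixed penalty, we also prove recovery from a random starting point of polynomially small norm, with constants that then depend on the penalty. The proofs rest on a new Lyapunov function, which decreases even when the augmented Lagrangian increases.
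\end{abstract}

\section{Introduction}
In real Gaussian phase retrieval, one observes $y_k=|a_k^Tx|$, $k=1,\dots,m$, for independent standard Gaussian vectors $a_k\in\R^n$, and seeks $x\in\R^n$ up to sign. Gradient descent is known to solve this problem from a spectral initializer~\cite{CLS} and from a random one~\cite{CCFM}. The algorithms favored in Fourier imaging, however, are relatives of ADMM~\cite{WYLM}. Barmherzig and Sun~\cite{BS} therefore proposed a biconvex formulation of the Gaussian problem as a model for studying nonconvex ADMM. Their analysis replaces the objective by its expectation, assumes a penalty $\rho\ge\frac{27}{8}\|x\|^2$, and freezes the dual variable at zero, which turns ADMM into block coordinate descent (BCD). Cai, Liu and Wang~\cite{CLW} used the same splitting, and proved that alternating gradient steps reach a critical point.

For two-block convex problems with a saddle point, any $\rho>0$ will do~\cite{Boyd}. The standard nonconvex theory~\cite{HLR,LP,WYZ} instead takes $\rho$ so large that the augmented Lagrangian decreases, and obtains critical points. For separable objectives there are also local results with suitably chosen penalties~\cite{Harwood,XYL}, and results under restricted strong convexity~\cite{BarberSidky}. Local convergence of Douglas--Rachford is known for a different, amplitude-based formulation of phase retrieval~\cite{CF}. We know of no recovery guarantee for the ADMM proposed in~\cite{BS}.

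Here we analyze that ADMM with its dual update, on a finite sample, and without resampling. Theorem~\ref{thm:local} gives a basin of attraction whose relative radius is an absolute constant. Neither this radius nor the number of measurements depends on $\rho\in(0,\infty)$. The number of measurements has the optimal order $n$ if a small fraction of the largest is discarded beforehand, a device borrowed from~\cite{CC}; otherwise $O(n\log n)$ suffice. Theorem~\ref{thm:random} shows that a polynomially small random starting point enters this basin. In that theorem $\rho$ is arbitrary but fixed, and the constants depend on it.

\section{The biconvex formulation and the ADMM iteration}
Let $n\ge2$, and let $\mc I\subset\{1,\dots,m\}$ index the measurements that are used. We call the data \emph{untrimmed} if all are used, and \emph{$\eta$-trimmed} if the $\lceil\eta m\rceil$ largest $y_k$ are left out. The formulation of~\cite{BS} is
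\begin{equation}
\underset{z,w\in\R^n}{\text{minimize}}\quad f(z,w)\doteq\frac1{2m}\sum_{k\in\mc I}\left(y_k^2-a_k^Tz\,a_k^Tw\right)^2\qquad\text{subject to}\quad z=w,
\end{equation}
where our normalization matches the expected objective used there. The augmented Lagrangian is $\mc L=f(z,w)+\ip{\lambda}{z-w}+\frac\rho2\|z-w\|^2$. Define
\[
H_u\doteq\frac1m\sum_{k\in\mc I}(a_k^Tu)^2a_ka_k^T,\qquad Y\doteq H_x=\frac1m\sum_{k\in\mc I}y_k^2a_ka_k^T .
\]
Minimizing $\mc L$ in each block and then updating the dual variable gives the ADMM step
\begin{equation}\label{eq:admm}
\begin{split}
z&=(H_w+\rho I)^{-1}\big((Y+\rho I)w-\lambda\big),\\
w'&=(H_z+\rho I)^{-1}\big((Y+\rho I)z+\lambda\big),\\
\lambda'&=\lambda+\rho(z-w').
\end{split}
\end{equation}
Here $(w,\lambda)$ stands for $(w^{(t)},\lambda^{(t)})$, and $(z,w',\lambda')$ for $(z^{(t+1)},w^{(t+1)},\lambda^{(t+1)})$.

The iteration is invariant under $(x,z,w,\lambda,\rho)\mapsto(sx,sz,sw,s^3\lambda,s^2\rho)$. We therefore take $\|x\|=1$ everywhere except in the statement of Theorem~\ref{thm:local}. It is convenient to write
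\[
u\circ v\doteq m^{-1/2}\big(a_k^Tu\,a_k^Tv\big)_{k\in\mc I},\qquad [u,v]\doteq u^TYv=\ip{x\circ u}{x\circ v}.
\]
Then $f(z,w)=\frac12\|z\circ w-x\circ x\|^2$, and $\ip{u_1\circ u_2}{u_3\circ u_4}$ is symmetric in its four arguments. We put $\sym(M)=(M+M^T)/2$. Unless stated otherwise, the constants $c,C$ and those in $\lesssim$ and $O(\cdot)$ are absolute.

\section{A Lyapunov function for every penalty}
Proofs of all lemmas are in the appendix. The first lemma shows why small penalties are difficult.

\begin{lemma}\label{lem:obstacle}
Suppose $Y\succ0$.
\begin{enumerate}
\item[(a)] Let $w^{(0)}=\beta x$ with $\beta>0$, and $\lambda^{(0)}=0$. For fixed data, $\beta$ and $t\ge1$, as $\rho\to0$,
\[
\mc L(z^{(t)},w^{(t)},\lambda^{(t)})=(t+\tfrac12)\,\rho\,(\beta-1/\beta)^2+o(\rho).
\]
\item[(b)] At the solution, the Jacobian of BCD has spectral radius $\max_h\big(\frac{\rho-h}{\rho+h}\big)^2$, where $h$ ranges over the eigenvalues of $Y$. The spectral radius for ADMM is at least as large.
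\end{enumerate}
\end{lemma}

Thus $\mc L$ can increase arbitrarily close to the solution. Linearization does not give a basin independent of $\rho$ either, since the spectral gap closes as $\rho\to0$. The underlying obstacle is that $f$ vanishes on the whole hyperbola $\{(x/\beta,\beta x)\}$.

We start from the Lyapunov function of convex ADMM~\cite[Appendix A]{Boyd}. Since the optimal dual variable is zero~\cite{BS}, it reads
\[
V_0(w,\lambda)\doteq\frac1{2\rho}\|\lambda\|^2+\frac\rho2\|w-x\|^2 .
\]
For one step of \eqref{eq:admm}, put
\[
r_0=z\circ w-x\circ x,\qquad r_1=z\circ w'-x\circ x,\qquad R^2=\|r_0\|^2+\|r_1\|^2,\qquad s_i=\ip{r_i}{x\circ x}.
\]

\begin{lemma}\label{lem:identity}
For any measurement vectors, any $\rho>0$ and all $v\in\R^n$,
\begin{gather}
\ip{\lambda'}{v}=\ip{r_1}{z\circ v},\qquad \ip{r_0}{w\circ v}+\ip{r_1}{z\circ v}=-\rho\ip{w'-w}{v},\label{eq:test}\\
V_0(w',\lambda')-V_0(w,\lambda)=-R^2-\frac\rho2\|z-w\|^2-\rho\ip{w'-w}{x}-s_0-s_1.\label{eq:identity}
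\end{gather}
\end{lemma}

The last three terms in \eqref{eq:identity} have no sign. We cancel them along the hyperbola with a logarithmic correction. Let $\mu=[x,x]$, decompose $w=\beta x+W$ with $[x,W]=0$, and for $\beta>0$ define
\begin{equation}\label{eq:V}
V\doteq V_0+\Psi,\qquad \Psi(w)\doteq\mu\,\psi(\beta)+\tfrac12\psi''(\beta)[W,W],\qquad \psi(\beta)\doteq\log\frac{\beta+1/\beta}{2}.
\end{equation}
We have $\psi(1)=\psi'(1)=0$, $\psi''(1)=1$ and $\psi'''(1)=-3$. To second order, $\Psi$ equals $\frac12[w-x,w-x]$, the kind of term used for convex problems with a quadratic coupling~\cite{CLLY}. Its higher-order terms are what make our estimates uniform in $\rho$.

\section{Linear convergence}
Our analysis is deterministic once the data have three properties. Let $A_T$ be the matrix with rows $a_k^T$, $k\in T$, and let $\Lambda(j)=j\log(em/j)$. We call the data \emph{$\eps$-regular} if $m\ge n$ and:
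\begin{enumerate}
\item[(G1)] $\|Y-I-2xx^T\|\le\eps$.
\item[(G2)] $\frac1m\sum_{k\in\mc I}(a_k^TMa_k)^2\ge(1-\eps)\big(2\|M\|_F^2+(\tr M)^2\big)$ for all symmetric $M$ of rank at most $4$.
\item[(G3)] Every $T\subset\{1,\dots,m\}$ of size $j\ge1$ has $\|A_T\|\le2\sqrt n+3\sqrt{\Lambda(j)}$. If $\Lambda(j)\le n/144$, then also $A_TA_T^T\succeq\frac n4I$.
\end{enumerate}

\begin{lemma}\label{lem:regular}
For each $\eps\in(0,1)$ there are $\eta,C_\eps>0$ such that each of the following holds with probability at least $1-C_\eps/n$. If $m\ge C_\eps n$, the $\eta$-trimmed data are $\eps$-regular for all unit vectors $x$ simultaneously. If $m\ge C_\eps n\log n$ and $x$ is fixed, the untrimmed data are $\eps$-regular.
\end{lemma}

With so few samples, $\nabla f$ has no dimension-free Lipschitz constant on a ball of constant radius, because an iterate may align with a single $a_k$. The next lemma supplies a vector that can nevertheless be used safely in \eqref{eq:test}.

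\begin{lemma}\label{lem:vector}
Assume $m\ge n$ and (G3). Then $\|H_u\|\lesssim(1+n^2/m)\|u\|^2$ for all $u$. Moreover, for all $Z,W\in\R^n$ there is $v\in\R^n$ with
\[
\|v-W\|\lesssim\|Z+W\|,\qquad \|v\circ Z\|+\|v\circ W\|\lesssim\|Z\circ W\|+\|Z\|^2+\|W\|^2 .
\]
\end{lemma}

We measure the distance to the solution, and the progress made in one step, by
\[
d(w,\lambda)^2\doteq\|w-x\|^2+\frac{\|\lambda\|^2}{\rho(1+\rho)},\qquad D\doteq R^2+\rho\|z-w\|^2 .
\]
The following lemma is the core of the paper. None of its constants depends on $\rho$.

\begin{lemma}\label{lem:descent}
Let $\delta>0$ be a sufficiently small absolute constant, and let the data be $\delta^2$-regular. For every $\rho>0$ and every $(w,\lambda)$ with $d(w,\lambda)\le\delta$:
\begin{enumerate}
\item[(a)] $\|z-x\|+\|w'-x\|\lesssim d(w,\lambda)$.
\item[(b)] With $Q=(1+1/\rho)D$, we have $\|w'-x\|^2\lesssim Q$ and $d(w',\lambda')^2\lesssim Q+n^2Q^2/m$.
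\item[(c)] $V(w',\lambda')\le V(w,\lambda)-D/8$.
\end{enumerate}
\end{lemma}

These lemmas yield the main theorem.

\begin{theorem}\label{thm:local}
There are absolute constants $\eta,c,C>0$ such that, for $m\ge Cn$ and $\eta$-trimmed data, the following holds with probability at least $1-C/n$. Take any $x\ne0$, any $\rho>0$, any $w^{(0)}$ with $\|w^{(0)}-x\|\le c\|x\|$, and $\lambda^{(0)}=0$. Put $\kappa=\rho/\|x\|^2+\|x\|^2/\rho$.
\begin{enumerate}
\item[(a)] The ADMM iterates converge to $(x,x,0)$. For $0<\xi<1/2$,
\[
\|w^{(t)}-x\|\le\xi\|x\|\qquad\text{whenever}\qquad t\ge C\kappa\Big(\frac n{\sqrt m}+\log\frac1\xi\Big).
\]
\item[(b)] For all $T\ge1$, $\ \big\|\frac1T\sum_{t=1}^Tw^{(t)}-x\big\|^2\le\frac{C\kappa}{T}\|w^{(0)}-x\|^2$.
\item[(c)] Let $v_1$ be a unit top eigenvector of $Y$, with eigenvalue $\mu_1$. Then $\sqrt{\mu_1/3}\,v_1$ lies within $c\|x\|$ of $x$ or of $-x$.
\end{enumerate}
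For untrimmed data and $m\ge Cn\log n$, the same holds for each fixed $x\neq0$, still simultaneously in $\rho$ and $w^{(0)}$.
\end{theorem}

By Lemma~\ref{lem:obstacle}(b) and (G1), the linearized iteration has spectral radius at least $1-O(1/\kappa)$, so the factor $\kappa$ has the right order. The transient $n/\sqrt m$ can be removed by restarting from the average, as is done for linear programs~\cite{AHLL}. Indeed, by (b), restarting with $\lambda=0$ every $\lceil4C\kappa\rceil$ steps halves the error each time. This reaches accuracy $\xi$ in $O(\kappa\log(1/\xi))$ steps.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Normalize $\|x\|=1$. Under (G1), definition \eqref{eq:V} gives
\[
c_1d^2\le V/(1+\rho)\le C_1d^2
\]
whenever $\|w-x\|$ is below an absolute constant. Fix $\delta$ in Lemma~\ref{lem:descent} so small that part (a) of that lemma keeps $w'$ in this range. Let $c=\delta\sqrt{c_1/C_1}$. By Lemma~\ref{lem:regular}, we may assume that the data are $\eps$-regular for an absolute $\eps\le\delta^2$ as small as we wish. Then (c) follows from (G1) and the Davis--Kahan theorem.

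Suppose only that $d(w^{(0)},\lambda^{(0)})\le c$, and let $E_t=V(w^{(t)},\lambda^{(t)})/(1+\rho)$. By Lemma~\ref{lem:descent}(a,c) and induction, $E_t$ is nonincreasing and $d(w^{(t)},\lambda^{(t)})\le\delta$ for all $t$. Since $(1+\rho)^2/\rho\le2\kappa$,
\begin{equation}\label{eq:decrease}
E_t-E_{t+1}\ge\frac{D_t}{8(1+\rho)}\ge\frac{Q_t}{16\kappa}.
\end{equation}
Summing and using Lemma~\ref{lem:descent}(b) gives $\sum_{t\ge1}\|w^{(t)}-x\|^2\lesssim\kappa E_0$. When $\lambda^{(0)}=0$, this proves (b) by convexity.

Lemma~\ref{lem:descent}(b) also gives $Q_t\gtrsim\min\{E_{t+1},\sqrt{mE_{t+1}}/n\}$. By \eqref{eq:decrease}, $E_t$ therefore falls from a level $u$ to $u/2$ within $O(\kappa(1+n\sqrt{u/m}))$ steps. Summing over dyadic levels proves the bound in (a), and shows that $d\to0$. Finally, $z^{(t)}\to x$ by Lemma~\ref{lem:descent}(a).
\end{proof}

\section{Convergence from a small random start}
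In this section, and in the proofs of its lemmas, $\rho$ is fixed and constants may depend on it. Near the origin, ADMM acts as a power method for $Y$. The corresponding principle for gradient descent is developed in~\cite{SS}. What remains is to follow the iterates from the origin to the signal, and for small $\rho$ they can overshoot and oscillate widely on the way.

Put $\nu=\lambda/\rho$, $X=(w,\nu)$ and $r=\rho/3$. For the expected untrimmed objective, the line through $x$ is invariant. On it, ADMM is the planar map $\varphi(w,\nu)=(w',\nu')$ given by
\begin{equation}\label{eq:scalar}
z=\frac{(1+r)w-r\nu}{w^2+r},\qquad w'=\frac{(1+r)z+r\nu}{z^2+r},\qquad \nu'=\nu+z-w'.
\end{equation}
For this map, the Lyapunov function \eqref{eq:V} works far from the solution as well.

\begin{lemma}\label{lem:scalar}
For every $r>0$, the iterates of $\varphi$ converge to $(1,0)$ uniformly on compact subsets of $\Omega_0=\{w>0,\ -1/(4rw)\le\nu\le0\}$.
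\end{lemma}

With $F=(I+H_w/\rho)^{-1}$, $F'=(I+H_z/\rho)^{-1}$ and $B=Y/\rho$, the step \eqref{eq:admm} becomes
\begin{equation}\label{eq:linear}
z=F(w+Bw-\nu),\qquad w'=F'(z+Bz+\nu),\qquad\nu'=\nu+z-w'.
\end{equation}
Its growth can be bounded without any upper bound on $H_w$ or $H_z$.

\begin{lemma}\label{lem:linear}
For any matrices $0\preceq F,F'\preceq I$ and $\|B\|\le b$, the linear map $X\mapsto X'$ in \eqref{eq:linear} has norm at most $1+3b+\sqrt2b^2$. If $b\le1.1/\rho$, this is at most $\Gamma\doteq(1+2/\rho)^2$.
\end{lemma}

Let $X_\parallel\in\R^2$ collect the components of $w$ and $\nu$ along $x$, and let $X_\perp$ be the orthogonal remainder. The next lemma compares the finite-sample step with $\varphi$.

\begin{lemma}\label{lem:track}
Assume (G1) with $\eps\le0.1$, and $\|X\|\le b_0$. With $C$ depending only on $\rho$ and $b_0$,
\[
\|X'_\parallel-\varphi(X_\parallel)\|\le C(\eps+\|X_\perp\|)\|X\|,\qquad
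\|X'_\perp\|\le\Gamma\|X_\perp\|+C(\eps+\|X_\perp\|)\|X\|.
\]
\end{lemma}

\begin{theorem}\label{thm:random}
For every $\rho>0$ there are $\eta_\rho,C_\rho>0$ with the following property. Fix a unit vector $x$. Suppose that the data are $\eta_\rho$-trimmed with $m\ge C_\rho n$, or untrimmed with $m\ge C_\rho n\log n$. Let $\lambda^{(0)}=0$, and draw $w^{(0)}$, independently of the data, uniformly from the sphere of radius $\sigma\in(0,n^{-C_\rho}]$. Then, with probability at least $1-C_\rho/n$, ADMM converges to $\pm(x,x,0)$, and for $0<\xi<1/2$,
\[
\min_\pm\|w^{(t)}\pm x\|\le\xi\qquad\text{whenever}\qquad t\ge C_\rho\Big(\log\frac1\sigma+\frac n{\sqrt m}+\log\frac1\xi\Big).
\]
\end{theorem}

\begin{proof}
We assume that the data are $\eps$-regular, with $\eps=\eps(\rho)$ chosen last. We also assume that $n$ is large, since otherwise the probability bound is vacuous.

Write $X_\parallel=(\beta,-\zeta)$ and $g=1+3/\rho$. At the origin, $\varphi(X_\parallel)=LX_\parallel+O(\|X_\parallel\|^3)$, where $L$ acts by
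\[
\beta'=g^2\beta+(g-1)\zeta,\qquad\zeta'=(g-1)(g\beta+\zeta).
\]
On the cone $\mc C=\{0\le\zeta\le\beta\}$ this gives $\beta'\ge g^2\beta$, $\zeta'\ge(g-1)\beta$ and $\beta'-\zeta'=g\beta$. Since $g^2>\Gamma>1$, there are $\theta>0$ and $q<1$ with the following property. Suppose that $X_\parallel\in\mc C\setminus\{0\}$ and, for some $\gamma\ge0$,
\begin{equation}\label{eq:conehyp}
\|X'_\parallel-LX_\parallel\|\le\theta\beta,\qquad\|X'_\perp\|\le(\Gamma+\theta)\|X_\perp\|+\gamma\beta .
\end{equation}
Then $X'_\parallel$ lies in $\mc C$, at distance $\gtrsim\beta'$ from its boundary, and
\begin{equation}\label{eq:cone}
\beta'\ge\Gamma\beta,\qquad\|X'_\perp\|/\beta'\le q\,\|X_\perp\|/\beta+\gamma .
\end{equation}

\emph{Stage 1: alignment.} In this stage only, decompose $X$ along the top eigenvector $v_1$ of $Y$ instead of $x$. With probability $1-O(1/n)$, we can choose the sign of $v_1$ so that initially $\beta\ge\sigma n^{-2}$. We choose the sign of $x$ so that $\|v_1-x\|\lesssim\eps$.

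By Lemma~\ref{lem:vector}, replacing $F$ and $F'$ by $I$ changes one step by $O(n\|X\|^3)$. This is $O(\beta/n)$ as long as $X_\parallel\in\mc C$, $\|X\|\le n^{-2}$ and $\|X_\perp\|\le n^2\beta$. The resulting linear step preserves the decomposition. It equals $L+O(\eps)$ along $v_1$, and by Lemma~\ref{lem:linear} it has norm at most $\Gamma$ on the complement. So \eqref{eq:conehyp} holds with $\gamma=O(1/n)$.

By \eqref{eq:cone}, the bound $\|X_\perp\|\le n^2\beta$ persists, and after $O(\log n)$ steps $\|X_\perp\|\le\eps\beta$. By Lemma~\ref{lem:linear}, $\|X\|$ grows by at most a constant factor per step. Hence $\|X\|\le n^{-2}$ throughout this stage if $C_\rho$ is large. Decomposing along $x$ again, and using the distance from the boundary of $\mc C$, we get $X_\parallel\in\mc C$ and $\|X_\perp\|\lesssim\eps\beta$.

\emph{Stage 2: growth.} Let $\delta_1=\delta_1(\rho)$ be small. While $\|X_\perp\|\le\beta\le\delta_1$, Lemma~\ref{lem:track} with $b_0=1$ gives \eqref{eq:conehyp} with $\gamma=O(\eps)$. Thus $\|X_\perp\|\lesssim\eps\beta$ persists while $\beta$ grows geometrically. After $O(\log(1/\sigma))$ steps, $\|X_\perp\|\lesssim\eps$ and
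\[
X_\parallel\in\mc K\doteq\mc C\cap\{\delta_1\le\beta\le C\delta_1\}.
\]
For small $\delta_1$, the compact set $\mc K$ lies in $\Omega_0$. It depends only on $\rho$.

\emph{Stage 3: arrival.} Let $c$ be the constant of Theorem~\ref{thm:local}. By Lemma~\ref{lem:scalar}, there is $T=T(\rho)$ such that $\varphi^T(\mc K)$ lies within $c/2$ of $(1,0)$. The map $\varphi$ is Lipschitz on bounded sets. So $T$ applications of Lemma~\ref{lem:track} show that $X$ follows the planar orbit up to an error $O(\eps)$. For small $\eps$ we arrive at $d(w,\lambda)\le\|X-(x,0)\|\le c$. The proof of Theorem~\ref{thm:local}(a) used only this condition on the starting point, and it now applies.
\end{proof}

\section{Conclusion and future work}
On real Gaussian phase retrieval, spectrally initialized ADMM behaves as it does on convex problems: the penalty sets the speed, but has no bearing on whether the signal is recovered. Lemma~\ref{lem:obstacle}(b) also supports the reduction made in~\cite{BS}, since updating the dual variable never improves the linearized rate.

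Several questions are left open. We have not treated random starting points of norm comparable to $\|x\|$, and the constants in Theorem~\ref{thm:random} come from compactness and are not explicit. We have not shown that the transient $n/\sqrt m$ is necessary without restarts. Noisy, complex and Fourier measurements also lie outside our results.

\begin{thebibliography}{99}
\small
\bibitem{AHLL} D. Applegate, O. Hinder, H. Lu, and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. \emph{Math. Program.}, 2023.
\bibitem{BarberSidky} R. F. Barber and E. Y. Sidky. Convergence for nonconvex ADMM, with applications to CT imaging. arXiv:2006.07278.
\bibitem{BS} D. Barmherzig and J. Sun. A local analysis of block coordinate descent for Gaussian phase retrieval. arXiv preprint, December 2017.
\bibitem{Boyd} S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. \emph{Found. Trends Mach. Learn.}, 2011.
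\bibitem{CLW} J.-F. Cai, H. Liu, and Y. Wang. Fast rank one alternating minimization algorithm for phase retrieval. arXiv:1708.08751.
\bibitem{CLS} E. J. Cand\`es, X. Li, and M. Soltanolkotabi. Phase retrieval via Wirtinger flow: theory and algorithms. \emph{IEEE Trans. Inform. Theory}, 2015.
\bibitem{CLLY} C. Chen, M. Li, X. Liu, and Y. Ye. Extended ADMM and BCD for nonseparable convex minimization models with quadratic coupling terms: convergence analysis and insights. \emph{Math. Program.}, 2019.
\bibitem{CF} P. Chen and A. Fannjiang. Fourier phase retrieval with a single mask by Douglas--Rachford algorithms. \emph{Appl. Comput. Harmon. Anal.}, 2018.
\bibitem{CC} Y. Chen and E. J. Cand\`es. Solving random quadratic systems of equations is nearly as easy as solving linear systems. \emph{Comm. Pure Appl. Math.}, 2017.
\bibitem{CCFM} Y. Chen, Y. Chi, J. Fan, and C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. \emph{Math. Program.}, 2019.
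\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{GJ} P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.}, 1995.
\bibitem{Harwood} S. M. Harwood. Analysis of the alternating direction method of multipliers for nonconvex problems. arXiv:1902.07815.
\bibitem{HLR} M. Hong, Z.-Q. Luo, and M. Razaviyayn. Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems. \emph{SIAM J. Optim.}, 2016.
\bibitem{KM} V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.}, 2015.
\bibitem{LP} G. Li and T. K. Pong. Global convergence of splitting methods for nonconvex composite optimization. \emph{SIAM J. Optim.}, 2015.
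\bibitem{SS} D. St\"oger and M. Soltanolkotabi. Small random initialization is akin to spectral learning. In \emph{NeurIPS}, 2021.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{WYZ} Y. Wang, W. Yin, and J. Zeng. Global convergence of ADMM in nonconvex nonsmooth optimization. \emph{J. Sci. Comput.}, 2019.
\bibitem{WYLM} Z. Wen, C. Yang, X. Liu, and S. Marchesini. Alternating direction methods for classical and ptychographic phase retrieval. \emph{Inverse Problems}, 2012.
\bibitem{XYL} X. Xie, L. Yang, and Q. Li. Local convergence analysis of ADMM for nonconvex composite optimization. arXiv:2603.20751.
\end{thebibliography}

\section{Appendix: Proofs of lemmas}
Auxiliary letters are local to each proof.

\begin{proof}[Proof of Lemma~\ref{lem:obstacle}]
(a) At $\rho=0$, the iteration \eqref{eq:admm} is well defined, with $z^{(t)}=x/\beta$, $w^{(t)}=\beta x$ and $\lambda^{(t)}=0$. It depends smoothly on $\rho$ near zero. Hence $z^{(t)}$ and $w^{(t)}$ move by order $\rho$, so $f=o(\rho)$, while $\lambda^{(t)}=t\rho(1/\beta-\beta)x+o(\rho)$. Substitute these into $\mc L$.

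(b) The Jacobians decouple along the eigenvectors of $Y$. For an eigenvalue $h$, let $b=(\rho-h)/(\rho+h)$ and $u=\lambda/(\rho+h)$. The linearized step, in deviations from the solution, is
\[
z=bw-u,\qquad w'=bz+u,\qquad u'=u+\tfrac{1+b}2(z-w').
\]
For BCD, $u\equiv0$ and $w'=b^2w$. For ADMM, the characteristic polynomial is $\chi(t)=t^2-\frac12b(3b-1)t-\frac12b(1-b)$. If $b>0$, then $\chi(b^2)=-\frac12b(1-b)(1-b^2)<0$, so a root exceeds $b^2$. If $b\le0$, the product of the roots is $\frac12|b|(1+|b|)\ge b^4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
The optimality conditions of the two subproblems are
\begin{equation}\label{eq:opt}
\ip{r_0}{w\circ v}=-\ip{\lambda+\rho(z-w)}{v},\qquad\ip{r_1}{z\circ v}=\ip{\lambda+\rho(z-w')}{v}.
\end{equation}
They give \eqref{eq:test}. The dual update gives
\[
\tfrac1{2\rho}\big(\|\lambda'\|^2-\|\lambda\|^2\big)=\ip{\lambda'}{z-w'}-\tfrac\rho2\|z-w'\|^2 .
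\]
By \eqref{eq:test}, $\ip{\lambda'}{z}=-\|r_0\|^2-s_0-\rho\ip{w'-w}{z}$ and $\ip{\lambda'}{w'}=\|r_1\|^2+s_1$. Substituting these and adding $\frac\rho2(\|w'-x\|^2-\|w-x\|^2)$ yields \eqref{eq:identity}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vector}]
The function $\Lambda$ increases on $[0,m]$, with $\Lambda(0)=0$. Let $j_0\le m$ be the largest integer with $\Lambda(j_0)\le n/144$. Put $h_k=(a_k^TZ)^2+(a_k^TW)^2$ and $N^2=\|Z\|^2+\|W\|^2$. Let $T$ be an index set of size at most $\gamma m$, where $\gamma\le1$. Let $S$ consist of the $\min\{j_0,|T|\}$ indices in $T$ with the largest $h_k$. We claim that
\begin{equation}\label{eq:peel}
\Big\|\frac1m\sum_{k\in S}h_ka_ka_k^T\Big\|\lesssim\frac nm\max_{k\in T}h_k,\qquad
\Big\|\frac1m\sum_{k\in T\setminus S}h_ka_ka_k^T\Big\|\lesssim N^2\gamma\log^2\frac e\gamma .
\end{equation}
The first bound holds because $\|A_S\|^2\lesssim n$. For $j>j_0$, (G3) bounds the squared norm of any $j$ rows by $C\Lambda(j)$. So the $j$th largest $h_k$ is $\lesssim N^2\log(em/j)$, and the indices ranked in $[j,2j)$ contribute $\lesssim N^2(j/m)\log^2(em/j)$. Summing over $j=2^i(j_0+1)\le\gamma m$ proves the second bound.

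Now take $T=\mc I$ and $\gamma=1$. Since $h_k\lesssim nN^2$ on $S$, the choice $Z=u$, $W=0$ gives the bound on $H_u$.

To construct $v$, let $S'=\{k\in S:|a_k^TZ|<|a_k^TW|\}$. Let $u$ be the minimum-norm solution of
\[
a_k^Tu=a_k^T(Z+W)\quad(k\in S'),\qquad a_k^Tu=0\quad(k\in S\setminus S').
\]
By (G3), $u$ exists and $\|u\|\le\frac2{\sqrt n}\|A_S\|\|Z+W\|\lesssim\|Z+W\|$. Set $v=W-u$. On $S$ we have $|a_k^Tv|=\min\{|a_k^TZ|,|a_k^TW|\}$, so $h_k(a_k^Tv)^2\le2(a_k^TZ)^2(a_k^TW)^2$. Using \eqref{eq:peel} outside $S$,
\[
\|v\circ Z\|^2+\|v\circ W\|^2\le2\|Z\circ W\|^2+CN^2\|v\|^2 .
\]
Since $\|v\|\lesssim N$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
\emph{(G3).} Except with probability $2e^{-t^2/2}$, a $j\times n$ Gaussian matrix has norm at most $\sqrt n+\sqrt j+t$ and, if $j\le n$, least singular value at least $\sqrt n-\sqrt j-t$~\cite{DS}. Take $t=2\sqrt{\Lambda(j)}+\sqrt n/4$. There are at most $e^{\Lambda(j)}$ sets of size $j$, and $\Lambda(j)\ge j$. So (G3) fails with probability at most $2e^{-n/32}$.

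\emph{(G2).} We use a small-ball argument in the style of~\cite{KM}. The sets $\{a:(a^TMa)^2>t\}$, with $M$ of rank at most $4$, are defined by one polynomial inequality of bounded degree in $O(n)$ parameters. They therefore have VC dimension $O(n)$~\cite{GJ}. By the VC inequality~\cite[Section 8.3]{Ver} and bounded differences, with probability at least $1-e^{-n}$ all their empirical frequencies are within $\Delta=C\sqrt{n/m}$ of their probabilities. Take $m/n$ so large that $\Delta\le\eta/2$ and $\eta m\ge1$.

Let $g=(a^TMa)^2$, with sample values $g_k$. Its mean is $2\|M\|_F^2+(\tr M)^2$, which we scale to $1$. Then $\E g^2\le C$ by Gaussian hypercontractivity. With $K=\eta^{-1/2}$,
\[
\frac1m\sum_{k\in\mc I}g_k\ge\int_0^K\big(\mathbb P(g>t)-3\eta\big)\,dt\ge1-\frac CK-3K\eta=1-O(\sqrt\eta).
\]
This holds for every $\mc I$ that omits at most $2\eta m$ indices.

\emph{(G1).} For a unit vector $u$, take $M=\sym(xu^T)$. Then $u^TYu=\frac1m\sum_{k\in\mc I}g_k$ and $\E g=1+2\ip xu^2\le3$. The lower bound was just proved. For the upper bound, let $K=6/\eta$ and $T=\{k\in\mc I:g_k>K\}$. By Markov's inequality and the frequency bound, $|T|\le\eta m$. Applying \eqref{eq:peel} with $h_k=y_k^2$,
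\[
u^TYu\le\frac1m\sum_{k=1}^m\min\{g_k,K\}+\frac1m\sum_{k\in T}g_k\le\E g+K\Delta+C\eta\log^2\frac e\eta+\frac{Cn}m\max_{k\in\mc I}y_k^2 .
\]
For trimmed data, (G3) gives $\max_{k\in\mc I}y_k^2\le\frac1{\eta m}\sum_{k=1}^my_k^2\le C/\eta$ for every unit $x$. For untrimmed data and fixed $x$, the maximum is at most $4\log m$ with probability at least $1-1/m$. Choose $\eta$ small and then $C_\eps$ large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
By (G1) and (G2), $\|x\circ u\|\le2\|u\|$ and $\|u\circ v\|^2\ge\frac12\|u\|^2\|v\|^2$ for all $u,v$.

(a) Let $u=z-x$, so that $r_0=w\circ u+x\circ(w-x)$. Taking $v=u$ in the first equation of \eqref{eq:opt} gives
\[
\tfrac12\|w\circ u\|^2+\rho\|u\|^2\le2\|w-x\|^2+\big(\rho\|w-x\|+\|\lambda\|\big)\|u\|\le2d^2+2(1+\rho)d\|u\|.
\]
The left side is $\gtrsim(1+\rho)\|u\|^2$, so $\|u\|\lesssim d$. The same argument with $(z,-\lambda)$ in place of $(w,\lambda)$ bounds $w'-x$.

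(b) Write $\Delta w=w'-w$ and $M_0=\sym(zw^T)-xx^T$. By (G2) and $r_1-r_0=z\circ\Delta w$,
\begin{equation}\label{eq:basic}
\|M_0\|_F\lesssim R,\qquad\|\Delta w\|\lesssim R.
\end{equation}
Since $M_0=\sym(x(z+w-2x)^T)+\sym((z-x)(w-x)^T)$, we get $\|z+w-2x\|\lesssim R+\delta\|z-x\|$. Hence $z$, $w$ and $w'$ all lie within $C(R+\|z-w\|)\lesssim\sqrt Q$ of $x$. Next, $H_z\preceq2Y+2H_{z-x}$. By \eqref{eq:test} and Lemma~\ref{lem:vector},
\[
\|\lambda'\|^2\le\|H_z\|R^2\lesssim(1+n^2Q/m)D .
\]
Since $D/(\rho(1+\rho))\le Q$, part (b) follows.

(c) We write $A\approx B$ for $A-B=O(\delta R^2)$. Put $K=-\rho\ip{\Delta w}{x}$ and $\Delta\Psi=\Psi(w')-\Psi(w)$. By \eqref{eq:identity}, we must bound $K-s_0-s_1+\Delta\Psi$.

\emph{Step 1: sizes.} Let $\mc T=\{U:[x,U]=0\}$. By (G1), all $U,U'\in\mc T$ satisfy
\begin{equation}\label{eq:orth}
|\ip xU|\le\delta^2\|U\|,\qquad[U,U']=\ip U{U'}+O(\delta^2\|U\|\|U'\|),
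\end{equation}
and $\mu=3+O(\delta^2)$. Decompose
\[
z=\alpha x+Z,\qquad w=\beta x+W,\qquad w'=\beta'x+W',\qquad Z,W,W'\in\mc T .
\]
By (a), $\alpha,\beta,\beta'=1+O(\delta)$ and $Z,W,W'=O(\delta)$. Put $\Delta\beta=\beta'-\beta$, $\Delta W=W'-W$, and
\[
e=1-\alpha\beta,\qquad e'=1-\alpha\beta',\qquad P=\alpha W+\beta Z,\qquad P'=\alpha W'+\beta'Z,\qquad q=[W,W].
\]
Then
\[
r_0=-e\,x\circ x+x\circ P+Z\circ W,\qquad M_0=-e\,xx^T+\sym(xP^T)+\sym(ZW^T).
\]
The three terms of $M_0$ are its blocks in the splitting $\R x\oplus\mc T$, whose projections are bounded. So \eqref{eq:basic} bounds $|e|$, $\|P\|$ and $\|Z\|\|W\|$ by $CR$. The formula for $r_0$ then bounds $\|Z\circ W\|$. Also $\|W\|^2\lesssim\|W\|(\|Z\|+\|P\|)$, and similarly for $Z$. The same reasoning applies to $r_1$. Altogether,
\begin{equation}\label{eq:sizes}
|e|,\ |e'|,\ |s_i|,\ \|P\|,\ \|P'\|,\ |\Delta\beta|,\ \|\Delta W\|,\ \|Z\|^2,\ \|W\|^2,\ \|Z\circ W\|,\ \|Z\circ W'\|\ \lesssim\ R .
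\end{equation}
Moreover $\|Z+W\|\lesssim R+\delta\|W\|$. Hence, in either inner product, the squared norms of $Z,W,W'$ equal $q+O(\delta R)$, and the inner products of $Z$ with $W$ and $W'$ equal $-q+O(\delta R)$.

\emph{Step 2: cubic terms are small.} We claim that
\begin{equation}\label{eq:cubic}
|\ip{x\circ U}{Z\circ W}|+|\ip{x\circ U}{Z\circ W'}|\lesssim\delta\|U\|R\qquad(U\in\mc T).
\end{equation}
Consider the bilinear form
\[
\mc B(M,M')=\frac1m\sum_{k\in\mc I}(a_k^TMa_k)(a_k^TM'a_k)-(1-\delta^2)\big(2\ip M{M'}+\tr M\tr M'\big).
\]
By (G2), it is positive semidefinite on the span of $M=\sym(xU^T)$ and $M'=\sym(ZW^T)$. By (G1), $\mc B(M,M)\lesssim\delta^2\|U\|^2$. By \eqref{eq:sizes}, $\mc B(M',M')\lesssim R^2$. So Cauchy--Schwarz gives $|\mc B(M,M')|\lesssim\delta\|U\|R$. The subtracted term in $\mc B(M,M')$ is $O(\delta^2\|U\|R)$ by \eqref{eq:orth}. This proves the claim for $W$, and the proof for $W'$ is identical.

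\emph{Step 3: the unsigned terms.} Put
\[
\sigma=\alpha+\beta,\qquad\tau=\frac{\beta-\alpha}\sigma,\qquad g_i=\ip{r_i}{x\circ W},\qquad G=\beta g_0+\alpha g_1 .
\]
Taking $v=x$ in \eqref{eq:test} gives $K=\beta s_0+\alpha s_1+J$, where $J=g_0+\ip{r_1}{x\circ Z}$. Using $Z=(P-\alpha W)/\beta$, we obtain the exact identities
\begin{align*}
K-s_0-s_1&=\Big(1-\frac2\sigma\Big)K+\frac2\sigma J-\tau(s_1-s_0),\\
J&=\frac\tau\beta G-\frac{2\alpha}\sigma(g_1-g_0)+\frac1\beta\ip{r_1}{x\circ P}.
\end{align*}
Expanding $r_1$ and $r_1-r_0=(\alpha x+Z)\circ(\Delta\beta\,x+\Delta W)$, and using \eqref{eq:cubic}, gives
\[
s_1-s_0=\mu\alpha\Delta\beta+[Z,\Delta W],\qquad g_1-g_0\approx\alpha[W,\Delta W]-q\Delta\beta,\qquad\ip{r_1}{x\circ P}\approx[P,P'].
\]
Since $\tau=O(\delta)$, we also have $\tau[Z,\Delta W]\approx-\frac{\tau\alpha}\beta[W,\Delta W]$. Therefore
\begin{multline}\label{eq:unsigned}
K-s_0-s_1\approx\Big(1-\frac2\sigma\Big)K+\frac{2\tau}{\beta\sigma}G-\mu\tau\alpha\,\Delta\beta\\
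-\Big(\frac{4\alpha^2}{\sigma^2}-\frac{\tau\alpha}\beta\Big)[W,\Delta W]+q\Delta\beta+[P,P'].
\end{multline}

\emph{Step 4: cancellation.} Taylor expansion of \eqref{eq:V} gives
\begin{equation}\label{eq:dpsi}
\Delta\Psi\approx\mu\psi'(\beta)\Delta\beta+\psi''(\beta)[W,\Delta W]+\tfrac\mu2(\Delta\beta)^2+\tfrac12[\Delta W,\Delta W]-\tfrac32q\Delta\beta .
\end{equation}
Here
\[
\psi'(\beta)=\frac{\beta^2-1}{\beta(\beta^2+1)},\qquad\psi''(\beta)=\frac4{(\beta^2+1)^2}-\frac{\psi'(\beta)}\beta .
\]
On the hyperbola $\alpha=1/\beta$, these are exactly the coefficients $\tau\alpha$ and $4\alpha^2/\sigma^2-\tau\alpha/\beta$ in \eqref{eq:unsigned}. In general $\alpha=(1-e)/\beta$, and $\partial_\alpha(\tau\alpha)=-\frac12+O(\delta)$. So
\[
\tau\alpha=\psi'(\beta)+\tfrac12e+O(\delta R),\qquad\frac{4\alpha^2}{\sigma^2}-\frac{\tau\alpha}\beta=\psi''(\beta)+O(R).
\]
Note also that $1-2/\sigma=((\alpha-\beta)^2-4e)/(\sigma(\sigma+2))$ and $K=O(R)$. Adding \eqref{eq:unsigned} and \eqref{eq:dpsi},
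\[
K-s_0-s_1+\Delta\Psi\approx\mc E-\tfrac12eK+\tfrac12\Delta\beta\,(\mu\Delta\beta-\mu e-q)+\tfrac12[\Delta W,\Delta W]+[P,P'],
\]
where
\[
\mc E=\frac{(\alpha-\beta)^2}{\sigma(\sigma+2)}K+\frac{2\tau}{\beta\sigma}G .
\]
Up to errors $O(\delta R)$, we have
\[
s_0=-3e-q,\qquad s_1=-3e'-q=s_0+3\Delta\beta,\qquad K=s_0+s_1,\qquad\Delta W=P'-P .
\]
Substituting these relations gives
\begin{equation}\label{eq:quad}
K-s_0-s_1+\Delta\Psi\approx\mc E+\Big(\frac{s_0^2+qs_0}6+\frac{\|P\|^2}2\Big)+\Big(\frac{s_1^2+qs_1}6+\frac{\|P'\|^2}2\Big).
\end{equation}

\emph{Step 5: the quadratic terms.} By (G2) and Step 1,
\[
\|r_0\|^2\ge(1-\delta^2)\big(2\|M_0\|_F^2+(\tr M_0)^2\big)\approx3e^2+2eq+3q^2+\|P\|^2\approx\tfrac13s_0^2+\tfrac83q^2+\|P\|^2 .
\]
The same bound holds for $r_1$, with $s_1$ and $P'$. Since $(s^2+qs)/6\le s^2/4+q^2/12$, the two parentheses in \eqref{eq:quad} sum to at most $(\frac34+O(\delta))R^2$.

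\emph{Step 6: the term $\mc E$.} We show that $|\mc E|\lesssim\delta D$. We have $|\alpha-\beta|\lesssim\min\{\delta,\|z-w\|\}$ and $|K|\le\rho\|\Delta w\|\lesssim\rho\delta$. So the first term of $\mc E$ is $O(\delta\rho\|z-w\|^2)$.

If $\rho\ge1$, we use $|G|\lesssim R\|W\|\lesssim\delta R$. The second term is then $O(\delta R\|z-w\|)=O(\delta D)$.

If $\rho<1$, apply Lemma~\ref{lem:vector} to $\beta Z/\alpha$ and $W$, whose sum is $P/\alpha$. By \eqref{eq:sizes}, it gives $v$ with $\|v-W\|+\|v\circ Z\|+\|v\circ W\|\lesssim R$. For this $v$, \eqref{eq:test} reads
\[
G=-\rho\ip{\Delta w}{v}+O(R^2).
\]
Since $\sigma W=P+\beta(W-Z)$, we have $\|v\|\lesssim\|z-w\|+R$. Together with $\|\Delta w\|\lesssim\min\{\delta,R\}$, this gives $|G|\lesssim\delta\rho\|z-w\|+R^2$. Again the second term of $\mc E$ is $O(\delta D)$.

Combining \eqref{eq:identity}, \eqref{eq:quad} and Steps 5 and 6,
\[
V(w',\lambda')-V(w,\lambda)\le-\tfrac14R^2-\tfrac\rho2\|z-w\|^2+O(\delta D)\le-D/8 .\qedhere
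\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
Put $\lambda=r\nu$. Then \eqref{eq:scalar} is the iteration \eqref{eq:admm} with $n=m=1$, $a_1=x=1$ and penalty $r$. Define
\begin{gather*}
\ell_*=\tfrac14\min\{(1-r)^2,\,1+r\},\qquad\Omega=\{w>0,\ -1/(4w)\le\lambda\le\ell_*w\}\supset\Omega_0,\\
V=\frac{\lambda^2}{2r}+\frac r2(w-1)^2+\psi(w).
\end{gather*}
We show that $\Omega$ is invariant and that $V$ decreases strictly on $\Omega\setminus\{(1,0)\}$. This suffices. Indeed, $V\ge0$ vanishes only at $(1,0)$ and has compact sublevel sets. On each compact set $\Omega\cap\{a\le V\le b\}$ with $a>0$, its decrement is then bounded away from zero.

\emph{Step 1: invariance.} On $\Omega$ we have $z>0$. Put
\[
p=zw,\qquad k=z/w,\qquad\ell=\lambda/w,\qquad u=p-r,\qquad M=r+kp,\qquad N=1+r+k-p .
\]
Then $-k/(4p)\le\ell\le\ell_*$, and the updates give
\[
\ell=1-p+r(1-k),\qquad\frac{w'}w=\frac NM,\qquad N-M=(1-p)(1+k),\qquad zw'-1=\frac{(1-p)u}M .
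\]
If $p\le1$, then $N\ge M>0$. If $p>1$, then
\begin{equation}\label{eq:plarge}
p-1\le r(1-k)+\frac k{4p},\qquad\text{and so}\qquad N\ge\big(r+\tfrac34\big)k .
\end{equation}
Thus $w'>0$. Since $\lambda'=z(zw'-1)$, we get $\lambda'w'\ge-\frac14$ and $\lambda'/w'=k(1-p)(p-r)/N$. This ratio is positive only when $p$ lies between $1$ and $r$. In that case $N>k$, so the ratio is at most $(1-r)^2/4$. This equals $\ell_*$ when $r\le3$. When $r>3$ and $1<p<r$, we use $N>r-p$ and \eqref{eq:plarge}:
\[
\frac{\lambda'}{w'}\le k(p-1)\le k\big(r-(r-\tfrac14)k\big)\le\frac{r^2}{4r-1}\le\frac{1+r}4=\ell_* .
\]

\emph{Step 2: a bound on $\Delta V=V(w',\lambda')-V(w,\lambda)$.} Put $g=(1-p)/M$ and $\omega=w^2/(1+w^2)=p/(p+k)$. In \eqref{eq:identity} we have $s_0=-gM$, $s_1=gu$, $R^2=g^2(M^2+u^2)$ and $w'-w=g(z+w)$. Since $\log t\le t-1$,
\[
\psi(w')-\psi(w)=\log\Big(\omega\frac NM+(1-\omega)\frac MN\Big)\le g(1+k)\frac{p-kM/N}{p+k}.
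\]
Using $1+k=N+u$ and $M=pN-(1-p)u$, one checks that
\[
M-u+(1+k)\frac{p-kM/N}{p+k}=2r+gM\,\frac{p-kr+ku^2/N}{p+k}.
\]
Hence
\[
\Delta V\le g^2\Big(M\frac{p-kr+ku^2/N}{p+k}-M^2-u^2\Big)+rg(2-z-w)-\frac r2(z-w)^2 .
\]
Now
\[
g(2-z-w)=\frac{2Mg^2}{1+\sqrt p}-g(\sqrt z-\sqrt w)^2\le Mg^2\big(2-\min\{p,1\}\big)+\tfrac14(z-w)^2 .
\]
For the last term, note that $g\ge0$ when $p\le1$. When $p>1$, we have $-g=(1-N/M)/(1+k)<1$ and $(\sqrt z+\sqrt w)^2\ge4$. Collecting terms,
\begin{equation}\label{eq:scalarV}
\Delta V\le\omega g^2G-\frac r4(z-w)^2,
\end{equation}
where
\[
G=MB-u^2(1-Q),\qquad B=1+r-\Big(\frac r{\max\{p,1\}}+k\Big)(p+k),\qquad Q=\frac{k(p-1)(1+k)}{pN}.
\]
If $p=1$, then \eqref{eq:scalarV} gives $\Delta V<0$ unless $z=w=1$, which is the fixed point.

\emph{Step 3: the case $p<1$.} Here $Q<0$, so it suffices to show $MB<u^2$. If $k\ge1$, then $B<0$. Suppose $k<1$. Then $\ell>0$, which forces $r\ne1$, and $B=\ell+(1-r)p-kp-k^2$.

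For $r<1$ we have $B\le1+\ell-k^2-M$, so $MB\le\frac14(1+\ell-k^2)^2$. This is less than $u^2$, because $1+\ell-k^2>0$, $u=1-\ell-rk$, and
\[
2u-(1+\ell-k^2)=1-3\ell-2rk+k^2\ge1-\tfrac34(1-r)^2-r^2>0 .
\]
For $r>1$ we have $B\le\ell-kp-k^2$. Also $r(1-k)<\ell\le r/2$, so $k>\frac12$. If $r\le2$, then $\ell\le\frac14$ and $B<0$. If $r>2$, then
\[
MB\le(r+kp)(r/4-kp)\le r^2/4<(r-1)^2<u^2 .
\]

\emph{Step 4: the case $p>1$.} Here $G=M(1-kp)-kM^2/p-u^2(1-Q)$.

If $k\ge1$, then \eqref{eq:plarge} gives $Q\le k^2/(2p^2(r+\frac34))$. Since $u^2\le p^2+r^2$,
\[
u^2Q\le\tfrac23k^2+\tfrac12rk^2<k^3p+2rk^2\le kM^2/p .
\]
As $kp>1$, it follows that $G<0$.

If $k<1$, then \eqref{eq:plarge} gives
\[
\big(r+\tfrac34\big)Q\le r(1-k^2)+\tfrac14k(1+k)\le(1-k^2)\big(r+\tfrac18\big)+\tfrac12k^2 .
\]
So $Q\le1$ always, and $Q\le\frac23$ when $r\le1$. Since $u>1-r$,
\[
u^2(1-Q)\ge\tfrac13\max\{1-r,0\}^2\ge\tfrac14-\tfrac r3 .
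\]
Also $M(1-kp)\le\frac14+r(1-k)$ and $kM^2/p\ge4rk^2$. Therefore $G\le r(\frac43-k-4k^2)$, which is negative for $k\ge\frac12$.

For $k<\frac12$, \eqref{eq:plarge} gives $|g|\le1-k$. Hence $(z-w)^2\ge g^2w^2=\omega g^2(1+p/k)$, and \eqref{eq:scalarV} yields
\[
\Delta V\le r\omega g^2\Big(\frac{13}{12}-k-\frac1{4k}-4k^2\Big).
\]
The sum $k+\frac1{4k}$ is always at least $1$, and is at least $\frac54$ when $k\le\frac14$. When $k\ge\frac14$, we have $4k^2\ge\frac14$. So $\Delta V<0$ in this last case too.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Let $s=z+\nu=Fw+(I-F)\nu+FBw$. Since $F^2+(I-F)^2\preceq I$, we have $\|s\|\le(1+b)\|X\|$. Also $\|z\|\le(\sqrt2+b)\|X\|$. Finally,
\[
X'=\big(F's,\,(I-F')s\big)+\big(F'Bz,\,-F'Bz\big),
\]
so $\|X'\|\le\|s\|+\sqrt2\,b\|z\|\le(1+3b+\sqrt2b^2)\|X\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Constants here may depend on $\rho$ and $b_0$. Write $w=\beta x+W$ with $W\perp x$. Let $\theta(\beta)=(1+3\beta^2/\rho)^{-1}$ and $u=Fx-\theta(\beta)x$. Then
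\[
(H_w+\rho I)u=\theta(\beta)\,(3\beta^2x-H_wx),\qquad\ip{u}{H_wx-\beta^2Yx}=\ip{x\circ W}{w\circ u+\beta\,x\circ u}.
\]
Taking the inner product of the first equation with $u$ and using (G1),
\[
\|w\circ u\|^2+\rho\|u\|^2\le2\|W\|\big(\|w\circ u\|+2|\beta|\|u\|\big)+\eps\beta^2\|u\| .
\]
Hence $\|u\|\lesssim\eps+\|W\|$. Let $\Pi=I-xx^T$. Since $F$ is symmetric,
\[
F=\theta(\beta)xx^T+\Pi F\Pi+O(\eps+\|X_\perp\|)
\]
in operator norm. Also $Y=3xx^T+\Pi+O(\eps)$.

Let $\bar z$ be the scalar obtained from $X_\parallel$ by the first equation of \eqref{eq:scalar}. The last two estimates give $z=\bar zx+O(\eps+\|X_\perp\|)$. Repeating the argument with $z$ in place of $w$, and using that $\theta$ is Lipschitz,
\[
F'=\theta(\bar z)xx^T+\Pi F'\Pi+O(\eps+\|X_\perp\|).
\]
Replacing $F$, $F'$ and $Y$ in \eqref{eq:linear} by these block-diagonal matrices changes $X'$ by $O((\eps+\|X_\perp\|)\|X\|)$. The modified step has parallel part $\varphi(X_\parallel)$. By Lemma~\ref{lem:linear} with $b=1/\rho$, its orthogonal part has norm at most $\Gamma\|X_\perp\|$.
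\end{proof}

\end{document}
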